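\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathcal{N}}
\newcommand{\fn}{\mathfrak n}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title[Geodesics and fixed points for growth vector $(4,7)$]{A short proof of the dichotomy for geodesics of a sub--Riemannian structure with growth vector $(4,7)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Carnot groups, sub--Riemannian geodesics, fixed points of symmetries}


\begin{abstract}
Hrdina, N\'avrat and Zalabov\'a proved that, in the Carnot group with growth vector $(4,7)$ that carries a path geometry, a geodesic from the origin either stays in the fixed--point set of the rotational symmetries or never returns to it. We deduce this from a one--line integral identity, without solving the geodesic equations and without any estimate. The argument shows more: a rotation that fixes the end point of such a geodesic fixes all of its points.
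\end{abstract}

\maketitle

\section{Introduction}

A symmetry that fixes both ends of a geodesic but moves the geodesic itself produces a second geodesic of the same length. For this reason fixed points of symmetries are natural candidates for cut points, and in the free Carnot group with growth vector $(3,6)$ the cut locus is indeed found among them, \cite{mya,mm17}. This note concerns a Carnot group $N$ with growth vector $(4,7)$, which arises as the nilpotent approximation of a planar wheeled mechanism, \cite{hz}. The group $SO(3,\R)$ acts on $N$ by symmetries, and we write $C_\fn$ for the set of points with non--trivial stabilizer. The main theorem of Hrdina, N\'avrat and Zalabov\'a, \cite[Theorem 1]{hnz}, says that a geodesic from the origin can meet $C_\fn$ at a positive time only if it lies entirely in $C_\fn$.

The original proof integrates the geodesic equations in closed form and normalizes the solution by a rotation. Membership in $C_\fn$ is then detected by a determinant, which is a multiple of a quadratic form in two constants of integration. Factoring the discriminant of this form reduces the theorem to the inequality
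\begin{align} \label{trig}
\tau^2+\tau\sin\tau+4\cos\tau-4>0 \qquad (\tau>0),
\end{align}
which is verified by separate estimates for small and for large $\tau$, see also \cite[Lemma 3.1]{mm17}. The simplest earlier proof that we know is due to N\'avrat and Zalabov\'a, \cite[Lemma 3.2]{nz}, and covers the analogous groups with growth vector $(n+1,2n+1)$. It avoids the discriminant by means of half--angle formulas, but it still needs the explicit geodesics, the determinant and \eqref{trig}. The distance and the cut locus of these groups are by now known as well, \cite{li,lz,mm24,nz}. We use none of these results.

In Section \ref{sec-group} we describe $N$ and its symmetries, and in Section \ref{sec-control} we write down the geodesic equations, which we leave unsolved. As in the earlier proofs, we rely on the standard fact that geodesics in step two are normal.

In Section \ref{sec-fixed} we prove the dichotomy as Theorem \ref{thm1}. The point is that the energy spent by a geodesic in a direction $v\in\R^3$ is a linear function of the $v$--components of its end point. If these components vanish, the geodesic has never moved in the direction $v$. The closest idea in the literature known to us is that of Le Donne and Paddeu, \cite[Section 1.1]{lp}, who rule out normal geodesic loops in Carnot groups by differentiating along the dilations. Our identity is the analogue of theirs for a stretching in one direction, see Remark \ref{rem-stretch}. For completeness, we also recover in Theorem \ref{thm2} the second result of \cite{hnz}, the cut time of the geodesics in $C_\fn$, by the classical isoperimetric argument for the Heisenberg group.

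\section{The Carnot group and its symmetries} \label{sec-group}

We denote the Euclidean scalar product on $\R^3$ by $(\:,\:)$. Let $N=\R\times\R^3\times\R^3$ with coordinates $(x,\ell,y)$ and with the product
$$
(x,\ell,y)\cdot(\tilde x,\tilde\ell,\tilde y)=\big(x+\tilde x,\ \ell+\tilde\ell,\ y+\tilde y+\tfrac12(x\tilde\ell-\tilde x\ell)\big).
$$
The sub--Riemannian structure of \cite{hnz} is the distribution $\N$ with the orthonormal left--invariant frame
$$
N_0=\partial_x-\frac12\sum_{i=1}^3\ell_i\partial_{y_i},\qquad N_i=\partial_{\ell_i}+\frac x2\partial_{y_i},\quad i=1,2,3.
$$
Since $[N_0,N_i]=\partial_{y_i}$, it has step two and growth vector $(4,7)$.

A rotation $R\in SO(3,\R)$ acts by the symmetry $(x,\ell,y)\mapsto(x,R\ell,Ry)$. The vectors fixed by a non--trivial rotation form a line, and every line through $0$ occurs in this way. So the points with non--trivial stabilizer form the set
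$$
C_\fn=\{(x,\ell,y)\in N:\ \dim\spn\{\ell,y\}\le1\}.
$$

As is customary for the Heisenberg group, we replace $y$ by $z=y+\frac12x\ell$. In the coordinates $(x,\ell,z)$ the frame reads
\begin{align} \label{frame}
N_0=\partial_x,\qquad N_i=\partial_{\ell_i}+x\,\partial_{z_i},\quad i=1,2,3.
\end{align}
The origin and the description of $C_\fn$ are unchanged, because $\spn\{\ell,z\}=\spn\{\ell,y\}$.

\section{Control problem and geodesics} \label{sec-control}

By \eqref{frame}, a Lipschitz curve is admissible, i.e.\ tangent to $\N$, if and only if $\dot z=x\dot\ell$ almost everywhere. Its length is the Euclidean length of its projection to the coordinates $x,\ell$. A geodesic is an admissible curve of constant speed that is locally length minimizing.

Let $p\in\R$ and $a,w\in\R^3$ be the momenta conjugate to $x$, $\ell$ and $z$. The frame \eqref{frame} gives the sub--Riemannian Hamiltonian
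$$
H=\tfrac12\big(p^2+|a+xw|^2\big).
$$
We use Pontryagin's maximum principle in the form valid for all structures of step two, \cite[Chapters 4 and 12]{ABB}: every length minimizer of constant speed is the projection of a solution of Hamilton's equations for $H$, and every such projection is a geodesic.

\begin{prop} \label{prop-geo}
The geodesics of $N$ are the solutions of
\begin{align} \label{geo}
\dot\ell=a+xw,\qquad \dot z=x\dot\ell,\qquad \ddot x=-(w,\dot\ell)
\end{align}
with constant vectors $a,w\in\R^3$. They extend to real analytic curves defined for all $t\in\R$.
\end{prop}

\begin{proof}
The momenta $a$ and $w$ are constant because $H$ does not depend on $\ell$ and $z$. The remaining Hamilton's equations are $\dot x=p$ and \eqref{geo}. Thus $x$ solves a linear equation with constant coefficients, and $\ell,z$ are obtained from it by integration, so all solutions are analytic on $\R$. A geodesic agrees locally with such solutions, hence by analyticity with a single one.
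\end{proof}

\section{Fixed points and geodesics} \label{sec-fixed}

The origin itself belongs to $C_\fn$, so the dichotomy concerns the times $t\neq0$.

\begin{thm} \label{thm1}
Along a geodesic with initial point at the origin, the subspace
$$
L(t)=\spn\{\ell(t),y(t)\}\subset\R^3
$$
is the same for all $t\neq0$. In particular, a geodesic from the origin that meets $C_\fn$ at one time $T\neq0$ lies in $C_\fn$ at every time.
\end{thm}

\begin{proof}
Fix $T\neq0$ and a vector $v$ orthogonal to $L(T)=\spn\{\ell(T),z(T)\}$. The first two equations of \eqref{geo} give
\begin{align} \label{key}
\int_0^T(v,\dot\ell)^2\,dt=\int_0^T(v,a+xw)(v,\dot\ell)\,dt=(v,a)(v,\ell(T))+(v,w)(v,z(T))=0.
\end{align}
So $(v,\dot\ell)$ vanishes between $0$ and $T$, and by analyticity everywhere. Then $(v,\dot z)=x\,(v,\dot\ell)$ vanishes too, and therefore $v$ is orthogonal to $\ell(t)$ and $z(t)$ for all $t$. This proves $L(t)\subset L(T)$ for all $t$. For $t\neq0$, exchanging $t$ and $T$ gives equality.
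\end{proof}

A rotation fixes the point of the geodesic at time $t$ if and only if it is the identity on $L(t)$. Hence a rotation that fixes this point for one $t\neq0$ fixes the whole geodesic pointwise. Let us also note that the dimension played no role. With $\R^n$ in place of $\R^3$, the same proof shows that $L(t)$ is constant for $t\neq0$ in the groups with growth vector $(n+1,2n+1)$ of \cite{nz}.

The next two remarks are not needed for the proof. They relate it to earlier work.

\begin{rem} \label{rem-stretch}
The map $(x,\ell,y)\mapsto(x,A\ell,Ay)$ preserves admissible curves for every $A\in GL(3,\R)$, although in general it changes their length. For $v$ orthogonal to $L(T)$, the stretchings $A=\mathrm{id}+\varepsilon\,(v,\cdot)\,v$ fix both ends of the geodesic. The left--hand side of \eqref{key} is the derivative of the energy $\frac12\int_0^T(\dot x^2+|\dot\ell|^2)\,dt$ under this variation at $\varepsilon=0$. In \cite{lp}, a loop is varied in the same way by the Carnot dilations.
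\end{rem}

\begin{rem}
Put $m_j=\int_0^Tx^j\,dt$ for $T>0$. By \eqref{geo} we have $\ell(T)=m_0a+m_1w$ and $z(T)=m_1a+m_2w$, so
$$
\ell(T)\wedge y(T)=(m_0m_2-m_1^2)\ a\wedge w.
$$
Thus the determinant estimated in \cite{hnz,nz} is, up to a factor independent of $T$, the Gram determinant of the functions $1$ and $x$ in $L^2(0,T)$. Likewise, the left--hand side of \eqref{trig} is twice the Gram determinant of $1$ and $\cos t$ in $L^2(-\frac\tau2,\frac\tau2)$, so \eqref{trig} is a case of the Cauchy--Schwarz inequality.
\end{rem}

We turn to the optimality of geodesics inside $C_\fn$. If $w=0$ or $x\equiv0$, then a geodesic from the origin is a line $(x,\ell,y)=(\dot x(0)t,at,0)$. Lines minimize length for all times, since their projections do. The other geodesics in $C_\fn$ are the subject of \cite[Theorem 2]{hnz}, where the radius $1/K$ below appears as $\sqrt{C_1^2+C_2^2}$. A Maxwell point is a point joined to the origin by two different geodesics of equal length.

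\begin{thm} \label{thm2}
Let $\gamma$ be an arc--length geodesic from the origin that lies in $C_\fn$ and is not a line, and put $K=|w|$. Then the cut time of $\gamma$ is $2\pi/K$. The cut points of such geodesics are exactly the points $(0,0,y)$ with $y\neq0$, and all of them are Maxwell points.
\end{thm}

\begin{proof}
By Theorem \ref{thm1}, the vectors $\ell(t)$ and $z(t)$ stay in one line of $\R^3$. So does $\dot\ell=a+xw$, and since $x$ is not constant, this line is spanned by $k=w/K$. Write $\ell=sk$ and $\zeta=x+is$. Then \eqref{geo} becomes $\ddot\zeta=iK\dot\zeta$ together with $\dot z=x\dot s\,k$. Hence $\zeta(t)=c\,(e^{iKt}-1)$ with $|c|=1/K$, and conversely every such $c$ gives an arc--length geodesic in $C_\fn$. This circle closes at $T=2\pi/K$ and encloses the area $\int_0^Tx\dot s\,dt=\pi/K^2$. Thus $\gamma(T)=(0,0,\pi k/K^2)$ for every $c$, which is therefore a Maxwell point. Each $(0,0,y)$ with $y\neq0$ is obtained for a suitable $w$.

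Any admissible curve from the origin to $\gamma(T)$ projects, by $x+i(k,\ell)$, to a closed plane curve of signed area $\pi/K^2$, and the projection does not increase length. By the isoperimetric inequality, a closed Lipschitz plane curve of signed area $S$ has length at least $\sqrt{4\pi|S|}$, see e.g.\ \cite{hazi}. Here this bound equals $T$, so $\gamma$ is minimizing on $[0,T]$. If it were minimizing on a longer interval, then changing $c$ on $[0,T]$ would give a minimizer with a corner at $T$, contrary to Proposition \ref{prop-geo}.
\end{proof}

\end{document}
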